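\documentclass[10pt,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathrm{ind}}

\title{On the distances for which the Griesmer bound holds without linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bellini, Guerrini, Meneghetti and Sala found four families of distances for which binary systematic codes of every dimension satisfy the Griesmer bound.
We prove that for these distances the bound holds for all binary codes with $2^k$ words, and that for every other distance a systematic code violates it.
Over any field $\FF_q$ we give a sufficient condition for the bound in terms of the $q$-ary digits of the distance $d$.
The condition is also necessary for all $d$ if $q=3$, for all large $d$ if $q$ is odd, and for all large $d$ divisible by $4$ if $q$ is even.
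As a consequence we count asymptotically, for every fixed $q$, the distances for which the bound holds in all dimensions.
\end{abstract}

\section{Introduction}
Throughout, $q$ is a power of a prime $p$, and an $(n,M,d)_q$-code is a set of $M$ words of $\FF_q^n$ at pairwise Hamming distance at least $d$.
\begin{definition}
An $(n,q^k,d)_q$-code is systematic, of dimension $k$, if there are $k$ coordinates whose values determine the codeword.
\end{definition}
Let $N_q(M,d)$ be the least length of a code with $M$ words and distance $d$, and let $S_q(k,d)$ be the least length of a systematic code of dimension $k$ and distance $d$. Thus $N_q(q^k,d)\le S_q(k,d)$. By puncturing, neither number changes if the minimum distance is required to be exactly $d$.
\begin{theorem}[Griesmer bound \cite{Gri,SS}]
A linear $(n,q^k,d)_q$-code has
$$n\ge g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil d/q^i\right\rceil .$$
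\end{theorem}
We ask for which $d$ this inequality remains true, for every $k$, when linearity is dropped.

Bellini, Guerrini, Meneghetti and Sala \cite{BGMS} proved it for systematic codes when $d\le 2q$ and when $d=cq^l$ with $1\le c<q$. Their main result is that it holds for binary systematic codes when $d$ is one of
\begin{equation}\label{eq:list}
2^r,\qquad 2^r-1,\qquad 2^r-2^s,\qquad 2^r-2^s-1,
\end{equation}
where $r\ge1$, and $1\le s<r$ in the last two forms. They also gave a systematic counterexample with $d=18$, and conjectured that one exists for $d=2^r+2$ whenever $r\ge3$. A family of systematic counterexamples, based on Hadamard matrices of order $2^k+4$, appears in \cite{GMS}. Recently Alderson \cite{Ald} proved the bound for arbitrary codes with $q^k$ words when $d\le q^2$, and when $q=2$ and $d\le 8$. For arbitrary binary codes, counterexamples at all distances outside \eqref{eq:list} would follow from Levenshtein's construction \cite{Lev} and the Hadamard conjecture; see \cite{You} for an asymptotic form of that conjecture. This route does not provide systematic coordinates.

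Our results are expressed through the following notion.
\begin{definition}\label{def:sparse}
A distance $d$ is sparse if $d=1$, or if $d=\sigma q^{r-1}-e$ with $r\ge1$, $2\le\sigma\le q$ and $0\le e<q^{r-1}$, where the $q$-ary digits of $e$ have sum less than $q$.
\end{definition}

In Section \ref{sec:suff} we show that, for sparse $d$, the Griesmer bound holds for all codes with $q^k$ words and all $k$. Most of the paper concerns the converse. Section \ref{sec:layers} describes a construction of systematic codes. In Section \ref{sec:counter} we obtain, for a distance $d$ that is not sparse, an optimal systematic code violating the bound in each of the following cases:
\begin{itemize}
\item $q=2$ and $d$ is even, so that the list \eqref{eq:list} is complete (Theorem \ref{thm:binary});
\item $q=3$ (Theorem \ref{thm:ternary});
\item $q\ge3$, $d$ is large in terms of $q$, and either $q$ is odd or $4\mid d$ (Theorem \ref{thm:large}).
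\end{itemize}
No unproved hypothesis is used. Finally, in Section \ref{sec:count} we find, for every fixed $q$, the asymptotic number of distances for which the bound holds in all dimensions.

\section{A digit condition implying the Griesmer bound}\label{sec:suff}
Put $\theta_k=(q^k-1)/(q-1)$. The simplex code in $k$ variables has as coordinates the nonzero linear forms, taken up to scalars. It has length $\theta_k$, and all its distances equal $q^{k-1}$.

For $k\ge1$ write
\begin{equation}\label{eq:sigma}
d=\sigma q^{k-1}-e,\qquad 0\le e<q^{k-1},
\end{equation}
and let $t_k(d)$ be the sum of the $q$-ary digits of $e$. Then $t_1(d)=0$. Passing from $k$ to $k+1$ adds one leading digit to $e$, and this digit is $q-1$ once $q^{k-1}\ge d$. So we may define
$$\kappa=\kappa(d)=\min\{k : t_k(d)\ge q\},$$
and we have $\kappa\ge3$ and $t_\kappa(d)\le 2q-2$. If $q^{r-1}<d\le q^r$ with $r\ge1$, then $d$ is sparse exactly when $t_r(d)<q$. Hence $d$ is sparse if and only if $d\le q^{\kappa-1}$.

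The next identity is standard.
\begin{lemma}\label{lem:g}
With the notation \eqref{eq:sigma}, $(q-1)g_q(k,d)=qd-\sigma+t_k(d)$.
\end{lemma}
\begin{proof}
We have $\lceil d/q^i\rceil=\sigma q^{k-1-i}-\lfloor e/q^i\rfloor$. Sum over $i<k$, using $(q-1)\sum_{i\ge0}\lfloor e/q^i\rfloor=qe-t_k(d)$. \qed
\end{proof}

We compare this with the Plotkin bound \cite{Plo}, which states that every $(n,M,d)_q$-code has $(q-1)n\ge qd(1-1/M)$. The shortening step below is that of \cite{BGMS}, in the form for arbitrary codes used in \cite{Ald}.
\begin{theorem}\label{thm:suff}
For every $q$ and $d$:
\begin{enumerate}
\item $N_q(q^k,d)\ge g_q(k,d)$ for all $k<\kappa$;
\item $N_q(q^\kappa,d)\ge g_q(\kappa,d)-1$;
\item if $d$ is sparse, then $N_q(q^k,d)\ge g_q(k,d)$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For an $(n,q^k,d)_q$-code the Plotkin bound reads $(q-1)n\ge qd-\sigma+e/q^{k-1}$. By Lemma \ref{lem:g},
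$$(q-1)\bigl(g_q(k,d)-n\bigr)\le t_k(d)-e/q^{k-1}.$$
The right-hand side is $0$ if $e=0$, and is less than $t_k(d)$ otherwise. So $g_q(k,d)-n<1$ for $k<\kappa$, and $g_q(k,d)-n<2$ for $k=\kappa$.

Now let $d$ be sparse and $k\ge\kappa$. Then $d\le q^{k-1}$, so $g_q(k,d)=g_q(k-1,d)+1$. Among $q^k$ words, at least $q^{k-1}$ share their first symbol. Deleting that symbol gives $N_q(q^k,d)\ge N_q(q^{k-1},d)+1$, and the third claim follows by induction. \qed
\end{proof}

It follows that a systematic code of dimension $\kappa$, distance $d$ and length $g_q(\kappa,d)-1$ proves
\begin{equation}\label{eq:goal}
N_q(q^\kappa,d)=S_q(\kappa,d)=g_q(\kappa,d)-1 .
\end{equation}
Such a code is optimal, and no counterexample with distance $d$ has smaller dimension.

\section{Systematic codes from difference matrices}\label{sec:layers}
\begin{definition}
An $(M,L)$-difference matrix is an $M\times L$ matrix over $\FF_q$ in which the difference of any two distinct rows contains every element of $\FF_q$ equally often. We allow $L=0$.
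\end{definition}
The matrix $F_i=(x\cdot z)_{x,z\in\FF_q^i}$ is a $(q^i,q^i)$-difference matrix. Deleting rows preserves the property, and so does juxtaposing matrices with the same number of rows. If $D$ is an $(M,L)$-difference matrix, then the matrix with entry $D_{ab}+x\cdot z$ in row $(a,x)$ and column $(b,z)$, where $x,z\in\FF_q^i$, is an $(Mq^i,Lq^i)$-difference matrix. We call it an expansion of $D$.

The next construction follows the recursion of Bose and Bush \cite{BB} for orthogonal arrays. We apply it to rectangular matrices of varying shape, and observe that it produces systematic codes.

Let $D_i$, for $0\le i<k$, be a $(q^i,L_i)$-difference matrix with rows $D_i(x)$, $x\in\FF_q^i$. The \emph{layered code} encodes $y=(y_0,\dots,y_{k-1})\in\FF_q^k$ by juxtaposing the layers
$$D_i(y_0,\dots,y_{i-1})+y_i\one,\qquad 0\le i<k,$$
where $\one$ is the all-one word. Its length is $n=\sum_i L_i$. Define
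\begin{equation}\label{eq:delta}
\delta_i:=L_i+\frac{q-1}{q}\sum_{j>i}L_j=\frac{(q-1)n+L_0}{q}+\sum_{j=1}^{i}\left(\frac{L_j}{q}-L_{j-1}\right).
\end{equation}
The two expressions agree for $i=0$ and have the same increments.

\begin{lemma}\label{lem:layers}
If $L_i/q^i$ is nondecreasing and $n>0$, the layered code has minimum distance $\delta_0$. If moreover $L_0>0$, it is systematic.
\end{lemma}
\begin{proof}
Take two messages that first differ in position $i$. They agree on the layers before $i$, differ on all of layer $i$, and differ on a fraction $(q-1)/q$ of each later layer. Their distance is therefore $\delta_i\ge\delta_0$. If $L_0>0$, no layer is empty. One coordinate from each layer then determines $y_0,y_1,\dots,y_{k-1}$ in turn. \qed
\end{proof}

Let now $d$ be a distance that is not sparse, and let $k=\kappa(d)$. Then \eqref{eq:sigma} takes the form
\begin{equation}\label{eq:form}
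d=\sigma q^{k-1}-\sum_{j=1}^{q+b}q^{a_j},\qquad \sigma\ge2,\quad 0\le b\le q-2,
\end{equation}
where $0\le a_1\le\dots\le a_{q+b}\le k-2$ and no exponent occurs more than $q-1$ times. For $0\le i<k$ put
\begin{equation}\label{eq:ell}
\ell_i=\sigma-\#\{j\le b: a_j\ge i\}-\frac1q\,\#\{j>b: a_j\ge i-1\}.
\end{equation}
This sequence is nondecreasing and starts at $\ell_0=\sigma-b-1$. Each $q\ell_i$ is an integer, and $\ell_i$ itself is an integer for $i\le a_{b+1}+1$, in particular for $i\le1$.

\begin{proposition}\label{prop:layers}
Suppose that $\ell_0\ge0$ and that a $(q^i,\ell_iq^i)$-difference matrix exists for each $i<k$. Then the layered code has length $g_q(k,d)-1$ and minimum distance $d$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:g} gives $g_q(k,d)=\sigma\theta_k-\sum_j\theta_{a_j+1}$. Since $\theta_{a+2}/q=\theta_{a+1}+1/q$, and there are exactly $q$ indices $j>b$, the length is
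$$n=\sigma\theta_k-\sum_{j\le b}\theta_{a_j+1}-\frac1q\sum_{j>b}\theta_{a_j+2}=g_q(k,d)-1 .$$
By Lemma \ref{lem:g} again, $(q-1)n=qd-\sigma+b+1=qd-\ell_0$. Hence $\delta_0=d$. \qed
\end{proof}

\section{Distances for which the Griesmer bound fails}\label{sec:counter}

\subsection{The case $q=2$}
\begin{theorem}\label{thm:binary}
For a positive integer $d$ the following are equivalent:
\begin{enumerate}
\item $d$ appears in \eqref{eq:list};
\item $N_2(2^k,d)\ge g_2(k,d)$ for all $k$;
\item $S_2(k,d)\ge g_2(k,d)$ for all $k$.
\end{enumerate}
For any other $d$, both inequalities first fail at $k=\kappa(2\lceil d/2\rceil)$, and there $N_2(2^k,d)=S_2(k,d)=g_2(k,d)-1$.
\end{theorem}
\begin{proof}
When an odd $d$ is replaced by $d+1$, each of $g_2(k,d)$, $N_2(2^k,d)$ and $S_2(k,d)$ increases by exactly one. For the last two, add a parity check in one direction, and puncture a (non-systematic) coordinate in the other. Also, an odd $d$ appears in \eqref{eq:list} if and only if $d+1$ does. So we may assume that $d$ is even.

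The even numbers in \eqref{eq:list} are exactly the even sparse numbers. By Theorem \ref{thm:suff} it remains to prove \eqref{eq:goal} when $d$ is even and not sparse.

In \eqref{eq:form} we have $b=0$ and $a_1\ge1$. Hence $\ell_i\ge\sigma-1\ge1$ for all $i$. For $i\le2$ the number $\ell_i$ is an integer, and we juxtapose $\ell_i$ copies of $F_i$.

For $i\ge3$ the number $8\ell_i$ is a multiple of $4$ and at least $8$, so it is a sum of terms equal to $8$ or $12$. Eight rows of a Hadamard matrix of order $12$, written over $\FF_2$, form an $(8,12)$-difference matrix. Juxtaposing copies of this matrix and of $F_3$, and then expanding, gives a $(2^i,\ell_i2^i)$-difference matrix. Proposition \ref{prop:layers} and Lemma \ref{lem:layers} conclude the proof. \qed
\end{proof}

\begin{example}
For $d=10$ we have $\kappa=4$, and the layers have lengths $1,2,4,12$. Explicitly, let $c_1,\dots,c_8$ be the words of the simplex code of length $7$, and let $h_1,\dots,h_8$ be the rows of an $(8,12)$-difference matrix. The words
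$$(c_j\mid h_j),\qquad (c_j\mid h_j+\one),\qquad 1\le j\le 8,$$
have distances $4+6$ and $12$. Three independent coordinates of the first part and any coordinate of the second determine the word. Thus $S_2(4,10)=19$, while $g_2(4,10)=20$.
\end{example}
More generally $\kappa(2^r+2)=4$ for all $r\ge3$, so Theorem \ref{thm:binary} contains the conjecture of \cite{BGMS}.

\subsection{The case $q=3$}
We use two known matrices over $\FF_3$: a $(12,12)$-difference matrix, due to Seiden \cite{Sei} (see also \cite[Ch.~6]{HSS}), and a $(9,15)$-difference matrix (see \cite{LO}, where these are classified).

\begin{theorem}\label{thm:ternary}
Let $q=3$. If $d$ is not sparse, then \eqref{eq:goal} holds. Hence the Griesmer bound holds in all dimensions, for systematic codes or for arbitrary codes, if and only if $d$ is sparse.
\end{theorem}
\begin{proof}
Difference matrices with $9$ rows and $9$, $12$ or $15$ columns exist. By juxtaposition there is a $(9,3u)$-difference matrix for every integer $u\ge3$. Its expansions give the matrices of Proposition \ref{prop:layers} whenever $i\ge2$ and $\ell_i\ge1$. For $i\le1$ we use copies of $F_i$. This settles the case $\ell_0\ge1$.

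Otherwise $\sigma=2$ and $b=1$. Put $m=a_1+1$. By \eqref{eq:ell}, $\ell_i=0$ for $i<m$ and $\ell_m=1$. So Proposition \ref{prop:layers} still applies, with $D_m=F_m$ and with the earlier layers empty. Layer $m$ contains the coordinates $y_m$ and $y_j+y_m$ for $j<m$, which determine $y_0,\dots,y_m$. Adding one coordinate from each later layer shows that the code is systematic. \qed
\end{proof}

\subsection{The case $d\ge 2q^{\kappa+3}$}
\begin{lemma}\label{lem:wide}
Let $q\ge3$. A $(q^2,qu)$-difference matrix exists for every integer $u\ge 2q^4(q-1)$.
\end{lemma}
\begin{proof}
By a theorem of Breusch \cite{Bre}, for $x\ge7$ there is a prime congruent to $3$ modulo $4$ between $x$ and $2x$. Let $P$ be such a prime for $x=q^2$. Let $f:\FF_P\to\FF_q$ have fibres of sizes $n_z$, $z\in\FF_q$, and put
$$V=\sum_z\left(n_z-\frac Pq\right)^2,\qquad w=\frac12\Bigl(P^2-\sum_z n_z^2\Bigr)=\frac12\left(\frac{q-1}{q}P^2-V\right).$$
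Thus $w$ counts the $2$-subsets of $\FF_P$ on which $f$ is not constant.

Consider the matrix with entries $cf(\alpha x+\beta)$. Its rows are indexed by $x\in\FF_P$, and its columns by a nonzero square $\alpha\in\FF_P$, an element $\beta\in\FF_P$ and a scalar $c\in\FF_q^*$. Since $-1$ is not a square, for $x\ne x'$ the set $\{\alpha x+\beta,\alpha x'+\beta\}$ runs once through all $2$-subsets of $\FF_P$. So the difference of two rows contains each nonzero element $w$ times, and contains zero $(q-1)(\binom P2-w)$ times. The first number minus the second is $((q-1)P-qV)/2$. If $V\le(q-1)P/q$, we can therefore append zero columns to obtain a $(P,qw)$-difference matrix.

Choose fibres whose sizes differ by at most one, so that $V\le q/4$. As $q\ge3$, two of them have the same size. Moving a point from one to the other raises $V$ by $2$ and lowers $w$ by $1$. Both choices of $f$ are allowed, because $q/4+2\le(q-1)q$. One of them has $w$ coprime to $q$, and $w<P^2/2\le2q^4$.

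Every $u\ge(q-1)w$ can be written as $iw+jq$ with $0\le i<q$ and $j\ge0$. Juxtapose $i$ copies of our matrix, restricted to $q^2$ rows, and $j$ copies of $F_2$. \qed
\end{proof}

\begin{theorem}\label{thm:wide}
If $q\ge3$ and $d\ge2q^{\kappa+3}$, then \eqref{eq:goal} holds.
\end{theorem}
\begin{proof}
The distance $d$ is not sparse, and $\sigma\ge2q^4$ in \eqref{eq:form}. Hence $q\ell_i\ge q(\sigma-q+1)\ge2q^4(q-1)$ for all $i$. For $i\ge2$, expand the matrix of Lemma \ref{lem:wide} with $u=q\ell_i$. For $i\le1$, use copies of $F_i$. Then apply Proposition \ref{prop:layers} and Lemma \ref{lem:layers}. \qed
\end{proof}

\subsection{The case of large $d$}
For small $\sigma$, Proposition \ref{prop:layers} asks for nearly square difference matrices of prescribed widths, which are not available in general. However, when $L_i/q^i$ increases, \eqref{eq:delta} leaves a surplus on the pairs of messages with a long common prefix. We may thus use imperfect layers, provided that their errors fall on those pairs only.

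Such layers come from the generalized conference matrices of Paley type (see \cite{Ber}), with constant words placed on the diagonal.

\begin{lemma}\label{lem:paley}
Suppose that a $(\nu,\nu)$-difference matrix over $\FF_q$ exists, with $\nu>1$. Let $P\equiv1\pmod q$ be a prime, and put $L=\nu(P+1)$. There are words $W(x,s,\alpha)\in\FF_q^L$, for $x\in\FF_P$, $1\le s<\nu$ and $\alpha\in\FF_q$, such that one fixed coordinate equals $\alpha$ plus a function of $s$, and such that the distance between $W(x,s,\alpha)$ and $W(x',s',\alpha')$ is
\begin{enumerate}
\item exactly $\frac{q-1}{q}L$, if $x\ne x'$;
\item at least $\frac{q-1}{q}L-\nu$, if $x=x'$ and $s\ne s'$, and at least $\frac{q-1}{q}L$ if in addition $\nu=q$;
\item exactly $L-\nu$, if $(x,s)=(x',s')$ and $\alpha\ne\alpha'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Subtract one row of the difference matrix from the others, and call the resulting rows $A_1,\dots,A_{\nu-1}$. Every word $A=A_s+\alpha\one$ is balanced, that is, it contains each symbol $\nu/q$ times. Let $\pi$ be a $q$-cycle on the set $\FF_q$, acting on words coordinatewise. Let $\ind:\FF_P^*\to\mathbb Z/q\mathbb Z$ be a surjective homomorphism. Choose $c_1,\dots,c_{\nu-1}\in\FF_q$, distinct if $\nu=q$.

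The word $W(x,s,\alpha)$ has one block of length $\nu$ for each $z\in\FF_P\cup\{\infty\}$. This block is
$$A\ \text{ if } z=\infty,\qquad c_s\one\ \text{ if } z=x,\qquad \pi^{\ind(x-z)}(A)\ \text{ otherwise.}$$
Any coordinate of the block $\infty$ has the required form.

Let $x\ne x'$. As $z$ runs over the blocks other than $x$ and $x'$, the ratio $(x-z)/(x'-z)$, taken to be $1$ at $\infty$, runs once over $\FF_P^*$. Since $\pi$ is a $q$-cycle, each of the $\nu$ positions gives an agreement in exactly $(P-1)/q$ of these blocks. In each of the blocks $x$ and $x'$, a constant word meets a balanced word, which gives $\nu/q$ agreements. The total is $L/q$.

Let $x=x'$. Each of the $P$ blocks $z\ne x$ contributes distance $\nu(q-1)/q$ if $s\neq s'$, and distance $\nu$ if $s=s'$ and $\alpha\ne\alpha'$. The block $x$ contributes $\nu$ if $c_s\ne c_{s'}$, and $0$ otherwise. \qed
\end{proof}

We shall take $\nu=q^3$, using $F_3$, or $\nu=2q$. A $(2q,2q)$-difference matrix exists for odd $q$ by a theorem of Jungnickel \cite{Jun}. For even $q$, apply an additive surjection $\FF_{2q}\to\FF_q$ to the multiplication table of $\FF_{2q}$.

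To reach a prescribed total length we write it through a sum of primes, an idea used for partial Hadamard matrices by de Launey and Gordon \cite{dLG}. We need the following standard form of Vinogradov's theorem.

\begin{lemma}\label{lem:primes}
Fix an even $w>0$, an integer $J\ge3$ and $\varepsilon>0$, and let $X$ be sufficiently large. Let $X_1,\dots,X_J\in[2\varepsilon X,X/\varepsilon]$ be real numbers whose sum is an integer $T\equiv J\pmod w$. Then $T=P_1+\dots+P_J$ with primes $P_h\equiv1\pmod w$ such that $|P_h-X_h|\le\varepsilon X$.
\end{lemma}
\begin{proof}
The Hardy--Littlewood asymptotic formula holds for systems of affine forms of complexity at most $2$, uniformly for constant terms of size $O(X)$ \cite[Cor.~1.7]{GT}. Apply it to the forms $wx_h+1$ $(h<J)$ and $T-\sum_{h<J}(wx_h+1)$, on the box $|wx_h+1-X_h|\le\varepsilon X/J$. This system has complexity $1$. Its local factor at a prime $l$ exceeds $1$ if $l\mid w$. Otherwise $l$ is odd and the factor is at least $1-(l-1)^{-2}$. So the singular product is bounded away from zero, and solutions exist. \qed
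\end{proof}

\begin{proposition}\label{prop:large}
Let $q\ge3$, $Q=q^7$ and $\nu\in\{2q,q^3\}$, and fix
$$\rho>\gamma:=\frac{\nu}{\nu-1}+\frac{\nu}{Q}.$$
Let $k$ be sufficiently large in terms of $q$ and $\rho$. Suppose that $\rho q^{k-1}\le d\le3q^{k-1}$, that $d\equiv1\pmod{q-1}$, and that the largest power of $p$ dividing $2\nu$ divides $qd$.

Then the messages $y\in\FF_q^k$ can be encoded with length $n=(qd-1)/(q-1)$ and distance at least $d$. For some $m\ge k-2q-9$, the encoding begins with the simplex code in $y_0,\dots,y_{m-1}$, and $k-m$ of the other coordinates, together with $y_0,\dots,y_{m-1}$, determine $y$.
\end{proposition}
\begin{proof}
We shall choose an integer $J$ with $3\le J\le2q+2$ and a prime $P_0\equiv1\pmod Q$. Put $w=\mathrm{lcm}(2,q)$ and
$$m=k-7-J,\qquad \Lambda=Q(P_0+1),\qquad R=n-\theta_m-\theta_7\Lambda .$$

\emph{Congruences.} We first arrange that
\begin{equation}\label{eq:cong}
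R\equiv2\nu J\pmod{\nu w}.
\end{equation}
We have $(q-1)R=qd-q^m-(Q-1)\Lambda\equiv qd\pmod Q$. So the class of $R$ modulo $Q$ does not depend on $J$ or $P_0$, and $R$ is divisible by the $p$-part of $2\nu$. The $p$-part of $\nu w$ divides $Q$. Hence a suitable class of $J$ modulo $q$ makes \eqref{eq:cong} true modulo the $p$-part of $\nu w$. For even $q$ nothing more is needed.

For odd $q$ it suffices to have also $4\mid R$. Since $\theta_m\equiv m\pmod2$, we can choose the parity of $J$ so that $n-\theta_m$ is even. The range of $J$ contains every class modulo $2q$, so both conditions on $J$ can be met. As $\theta_7Q$ is odd, one of the two odd classes of $P_0$ modulo $4$ now gives $4\mid R$.

\emph{Lengths.} Let $\eta=(\rho-\gamma)/(6q+6)$. By the prime number theorem for arithmetic progressions, we can take $P_0$ in the required class with $\gamma\le\Lambda/q^m\le\gamma+\eta$. Set
$$L_i=q^i\quad(i<m),\qquad L_{m+j}=q^j\Lambda\quad(0\le j\le6).$$
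Let $\lambda_h=\gamma+3h\eta$ for $1\le h<J$, so that $\lambda_h\le\rho-3\eta$. Define $\lambda_J$ by $\sum_{h=1}^J\lambda_hq^{m+6+h}=R$. Then $n$ is a combination of $1,q,\dots,q^{k-1}$ in which the last coefficient is $\lambda_J$ and the others lie in $[1,\rho]$. Since $\rho\theta_k\le n\le5q^{k-1}$, we get $\rho\le\lambda_J\le5$.

By \eqref{eq:cong}, $R/\nu-J$ is an integer congruent to $J$ modulo $w$. Apply Lemma \ref{lem:primes} with $X=q^k$, with $X_h=\lambda_hq^{m+6+h}/\nu-1$, and with a small $\varepsilon$ depending only on $q$ and $\rho$. We obtain primes $P_h\equiv1\pmod q$ such that the numbers
$$L_i=\nu(P_h+1),\qquad i=m+6+h,\quad 1\le h\le J,$$
have sum $R$ and satisfy $|L_i/q^i-\lambda_h|\le\eta$.

Thus $\sum_{i<k}L_i=n$, and $L_i/q^i$ is nondecreasing. The numbers \eqref{eq:delta} therefore satisfy
\begin{equation}\label{eq:surplus}
\delta_i=d\quad(i<m),\qquad \delta_i\ge d+(\gamma-1)q^{m-1}\quad(i\ge m).
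\end{equation}

\emph{The code.} Call $(y_0,\dots,y_{m-1})$ the head of the message. The codeword has three parts. The first is the simplex encoding of the head.

For the second part, apply Lemma \ref{lem:paley} over $\FF_Q$, with the multiplication table of $\FF_Q$ and the prime $P_0$. Its words have length $\Lambda$. Since $\gamma>Q/(Q-1)$, there are $P_0(Q-1)\ge q^m$ pairs $(x,s)$, and we assign distinct pairs to the heads. Regard $(y_m,\dots,y_{m+6})$ as an element $\alpha\in\FF_Q$. Take the word $W(x,s,\alpha)$ and encode each of its symbols by the simplex code of dimension $7$ over $\FF_q$. This part has length $\theta_7\Lambda$.

The third part has one layer for each $i=m+6+h$, given by Lemma \ref{lem:paley} over $\FF_q$ with $\nu$ and $P_h$. Since $L_i\ge(\gamma+2\eta)q^i$ and $q^i/Q\ge q^m$, for large $k$ we have
$$P_h\ge\frac{\gamma q^i}{\nu}=\frac{q^i}{\nu-1}+\frac{q^i}{Q}\ge q^m\left\lceil\frac{q^{i-m}}{\nu-1}\right\rceil .$$
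So we can assign distinct pairs $(x,s)$ to the prefixes $(y_0,\dots,y_{i-1})$, in such a way that prefixes with different heads receive different values of $x$. The layer is $W(x,s,y_i)$.

Once the head is known, one fixed $Q$-ary symbol of the second part determines $\alpha$, and this symbol can be read from seven $q$-ary coordinates. One coordinate from each layer of the third part then determines the remaining $y_i$ in turn. These are the $k-m$ coordinates of the statement.

\emph{Distances.} Take two messages that first differ in position $i$.

If $i<m$, the first part contributes $q^{m-1}$. The second contributes at least $q^6\frac{Q-1}{Q}\Lambda=\frac{q-1}{q}\theta_7\Lambda$, because there the order of the difference matrix equals the size of the field. The third contributes exactly $\frac{q-1}{q}R$, because the values of $x$ differ in every layer. The total is at least $q^{m-1}+\frac{q-1}{q}(n-\theta_m)=d$.

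If $m\le i\le m+6$, the second part contributes $q^6(\Lambda-Q)=L_{m+6}-q^{13}$. Each layer $j$ of the third part contributes at least $\frac{q-1}{q}L_j-\nu$. The total is at least $\delta_{m+6}-q^{13}-J\nu$.

If $i>m+6$, layer $i$ contributes $L_i-\nu$, and the total is at least $\delta_i-J\nu$.

In the last two cases the loss is bounded in terms of $q$. By \eqref{eq:surplus}, the distance is at least $d$ when $k$ is large. \qed
\end{proof}

It remains to account for the $b$ extra powers in \eqref{eq:form}. We do so by deleting small simplex codes, in the manner of Solomon and Stiffler \cite{SS}.

\begin{theorem}\label{thm:large}
For every $q\ge3$ there is a number $d_0(q)$ with the following property. Let $d\ge d_0(q)$, and suppose that $q$ is odd or that $4\mid d$. If $d$ is not sparse, then \eqref{eq:goal} holds. Hence, for such $d$, the Griesmer bound holds in all dimensions, for systematic codes or for arbitrary codes, if and only if $d$ is sparse.
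\end{theorem}
\begin{proof}
We prove \eqref{eq:goal} whenever $d$ is not sparse, satisfies the divisibility hypothesis, and has $k=\kappa(d)$ at least some $k_0(q)$. This is enough, because for $\kappa<k_0$ and $d\ge2q^{k_0+3}$ we can use Theorem \ref{thm:wide}.

Write $d$ as in \eqref{eq:form}, and let $e=\sum_j q^{a_j}$. Appending a simplex encoding of the whole message adds $q^{k-1}$ to the distance and $\theta_k$ to the length. Moreover $g_q(k,d+q^{k-1})=g_q(k,d)+\theta_k$. So we may assume that $\sigma=2$; for even $q$ this preserves the condition $4\mid d$.

We choose $w_1,\dots,w_b\in\{0,1,2,3\}$ so that Proposition \ref{prop:large} applies to
$$d'=d+\sum_{j=1}^{b}q^{w_j}.$$
For any choice we have $d'\le3q^{k-1}$ and $d'\equiv2-(q+b)+b\equiv1\pmod{q-1}$.

Suppose first that $a_{b+1}\ge3$. Take $w_j=\min(a_j,3)$, so that $q^3\mid d'$. The digits of $e$ have sum at most $2q-2$, so $e\le(q-1)(q^{k-2}+q^{k-3})$ and $d'\ge(1+q^{-2})q^{k-1}$. We use $\nu=q^3$ and $\rho=1+q^{-2}$, which exceeds $\gamma=1+\frac1{q^3-1}+q^{-4}$. The $p$-part of $2\nu$ divides $q^4$, and hence divides $qd'$.

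Suppose next that $a_{b+1}\le2$. Take $w_j=3$ for all $j$. At most $q-1$ of the exponents $a_j$ exceed $2$, so $e\le(q-1)q^{k-2}+q^3$ and $d'\ge(1+q^{-1})q^{k-1}-q^3$. We use $\nu=2q$ and any fixed $\rho$ strictly between $\gamma=1+\frac1{2q-1}+2q^{-6}$ and $1+q^{-1}$. The $p$-part of $2\nu$ is $q$ for odd $q$. For even $q$ it is $4q$, and then $4\mid d'$. In both cases it divides $qd'$.

Take the code given by Proposition \ref{prop:large} for $d'$. Since $m$ is large, we can choose $b$ disjoint sets of variables among $y_0,\dots,y_{m-1}$, of sizes $w_j+1$. From the initial simplex code delete, for each $j$, the $\theta_{w_j+1}$ linear forms that involve only the $j$-th set. These forms make up a simplex code in those variables. So every distance drops by at most $\sum_jq^{w_j}$, and remains at least $d$.

The remaining linear forms have rank $m$, because they define a linear encoding of the head with distance at least $q^{m-1}-bq^3>0$. Any $m$ independent ones, with the $k-m$ coordinates of Proposition \ref{prop:large}, determine the message. The new code is therefore systematic. By Lemma \ref{lem:g}, its length $n$ satisfies
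$$(q-1)n=qd'-1-\sum_{j=1}^b\left(q^{w_j+1}-1\right)=qd-1+b=(q-1)\bigl(g_q(k,d)-1\bigr).$$
This proves \eqref{eq:goal}. The last assertion follows from Theorem \ref{thm:suff}. \qed
\end{proof}

\section{The number of distances for which the bound holds}\label{sec:count}
The distances left undecided by Section \ref{sec:counter} are too few to affect the following count, even when $q$ is even.

\begin{corollary}\label{cor:count}
Fix $q$. Let $G_q(x)$ be the number of $d\le x$ such that $S_q(k,d)\ge g_q(k,d)$ for all $k$. As $x\to\infty$,
$$G_2(x)\sim(\log_2x)^2,\qquad G_q(x)\sim\frac{q-1}{q!}\,(\log_qx)^q\quad\text{for } q\ge3 .$$
The same is true with $N_q(q^k,d)$ in place of $S_q(k,d)$.
\end{corollary}
\begin{proof}
It suffices to count in the interval $q^{r-1}<d\le q^r$, for large $r$, and to sum over $r$. For $q=2$ this interval contains $2(r-1)$ of the numbers \eqref{eq:list}, and Theorem \ref{thm:binary} applies.

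Let $q\ge3$. By Definition \ref{def:sparse} the interval contains $(q-1)\binom{r+q-2}{q-1}$ sparse numbers. All of them are counted, by Theorem \ref{thm:suff}, and they give the main term.

Suppose that $d$ is counted but is not sparse. By Theorem \ref{thm:large}, $q$ is even and $4\nmid d$, so $q\nmid d$. By Theorem \ref{thm:wide}, $q^{r-1}<2q^{\kappa+3}$, so $r-5<\kappa$ and $t_{r-5}(d)<q$. Thus $d=\sigma q^{r-6}-e$, where $\sigma\le q^6$ and $e$ is a sum of at most $q-1$ powers of $q$ below $q^{r-6}$, one of which is $1$. There are only $O(r^{q-2})$ such numbers. \qed
\end{proof}

\section{Conclusions}
The main results are Theorems \ref{thm:suff}, \ref{thm:binary}, \ref{thm:ternary} and \ref{thm:large}. They show that the Griesmer bound is valid in all dimensions exactly for
\begin{enumerate}
\item the distances \eqref{eq:list}, when $q=2$;
\item the sparse distances, when $q=3$;
\item the sparse distances, among all $d\ge d_0(q)$, when $q$ is odd;
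\item the sparse distances, among the multiples of $4$ with $d\ge d_0(q)$, when $q\ge4$ is even.
\end{enumerate}
In each of these cases the answer is the same for systematic codes and for arbitrary codes with $q^k$ words. When the bound fails, we have also determined the first dimension in which it does so, and the optimal length in that dimension.

For $q\ge4$ the classification is not complete, and we have not made $d_0(q)$ explicit. Every undecided distance satisfies $q^{\kappa-1}<d<2q^{\kappa+3}$. There are finitely many of them for each odd $q$. For even $q\ge4$ our theorems also leave open infinitely many distances that are not divisible by $4$.

\end{document}
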